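\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
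\newcommand{\Csyn}{C_{\mathrm{syn}}}

\begin{document}

\title{On the Necessity of Self-Duality in Dimension-Squared Quantum Private
Information Retrieval from MDS-Coded Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With non-colluding servers and many files, every linear $[n,k]$ MDS storage code has
private information retrieval (PIR) capacity $1-k/n$. For $k\ge n/2$, entangled servers
can double this rate with Reed--Solomon codes, by a stabilizer construction that needs
weak self-duality. We ask whether other quantum schemes can do without that property.
For $n/2\le k<2n/3$, we prove that the asymptotic capacity of dimension-squared quantum
PIR from a given linear MDS code equals $2(1-k/n)$ if and only if every coordinate takes
part in a weak self-duality relation, possibly twisted by column multipliers and a field
automorphism. For any fixed $n/2\le k<n$ and large fields, almost all MDS codes attain
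this value if $\binom{n-k+1}{2}<n$, and almost none do otherwise. The converse allows
arbitrary shared states, server channels and measurements. It assumes only that a server
selects its channel using $o(m)$ classical bits per qubit sent, where $m$ is the number
of files. Without any such assumption, the same criteria decide when the superdense coding
bound is attained for computing a syndrome from $n$ entangled transmitters with answers
of equal size. The gap we prove is positive but small and depends on the code. The main
tool is an entropy inequality that distinguishes MDS codes with the same parameters, which
we derive from the polynomial inverse theorem for the Gowers $U^3$ norm.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $m$ files
from $n$ servers and hides its index from each of them. The best possible download rate
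was found in \cite{sunjafar} for replicated storage and in \cite{banawan} for storage
coded with an $[n,k]$ maximum distance separable (MDS) code. In the latter case the
capacity tends to $1-k/n$ as $m\to\infty$, whichever linear MDS code is used
\cite{banawan,tajeddine}.

In quantum PIR (QPIR), the servers share entanglement and answer classical queries with
quantum systems \cite{song1,song2,allaix20}. Allaix \emph{et al.} \cite{allaix22} showed
that the asymptotic capacity with MDS-coded, non-colluding servers is
$\min\{1,2(1-k/n)\}$ when the storage code is chosen as part of the scheme. Their
construction uses generalized Reed--Solomon (GRS) codes, from which they obtain the weakly
self-dual code needed to define a stabilizer. They also introduced the class of
\emph{dimension-squared} schemes, which contains the stabilizer schemes, and proved that
it gains at most a factor of two over classical PIR.

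This leaves open whether the rate of a \emph{given} MDS-coded system can be doubled.
Self-duality enters the construction only to make certain Pauli operators commute. One
might therefore hope to avoid it with nonlinear classical answers, or with the
non-stabilizer schemes whose study is proposed in \cite{allaix22}. The converse bounds of
\cite{allaix22} cannot decide the matter, since they depend on the code only through $n$
and $k$.

The same question arises for linear computation over a quantum multiple-access channel.
The $N$-sum box \cite{nsum} requires a self-orthogonal transfer matrix, and the schemes of
\cite{hu,meng} treat other matrices by precoding and by sending additional qudits. Yao and
Jafar \cite{yao} proved matching converses for three transmitters. We know of no earlier
converse for general quantum schemes that separates two MDS codes with the same parameters.

\subsection{Contributions}

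\begin{table}[t]
\centering
\caption{Asymptotic capacities for a given linear $[n,k]$ MDS code, $n/2\le k<n$, without
collusion. Here $r=n-k$, and ``almost all'' refers to $q\to\infty$.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Storage code & PIR & Dimension-squared QPIR & ref.\\ \hline
GRS, $q$ even & $r/n$ & $2r/n$ & \cite{allaix22}\\
All coordinates self-dual & $r/n$ & $2r/n$ & Theorems~\ref{th:ach}, \ref{th:conv}\\
Any other code with $k<2n/3$ & $r/n$ & $<2r/n$ & Corollary~\ref{co:iff}\\
Almost all codes, $r(r+1)/2<n$ & $r/n$ & $2r/n$ & Corollary~\ref{co:rand}\\
Almost all codes, $r(r+1)/2\ge n$ & $r/n$ & $<2r/n$ & Corollary~\ref{co:rand}\\ \hline
\end{tabular}
\end{table}

We show that the self-duality requirement persists outside the stabilizer formalism. For
code rates in $[1/2,2/3)$ we determine exactly which linear MDS codes have
dimension-squared QPIR capacity $2(1-k/n)$. For all code rates of at least $1/2$ we decide
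the question for almost all codes over large fields; see Table~\ref{tab}. In particular,
this quantum capacity depends on the MDS code, although the classical one does not. The
dependence appears already for $[6,3]$ codes.

Our converse permits small errors and places no restriction on the shared state, the
server channels, the measurement or the file size. It extends from dimension-squared
schemes, where a server selects its channel with two classical bits per qubit sent, to
schemes using $o(m)$ bits per qubit. For syndrome computation no restriction of this kind
is needed.

The proof connects QPIR with additive combinatorics. Absence of self-duality means that the
squares of certain linear forms are linearly independent. This is the criterion of Gowers
and Wolf \cite{gowerswolf} for an average over those forms to be controlled by ordinary
Fourier coefficients. Manners \cite{manners} proved such control with polynomial bounds
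over prime fields. We need a version for extension fields and partial independence, which
we prove using the inverse theorem of Gowers, Green, Manners and Tao \cite{ggmt1,ggmt2}
and the degree-lowering method of Peluse and Prendiville \cite{peluse}. Polynomial bounds
survive tensor powers, and this lets us pass to operators of arbitrary dimension and then
to entropies. Gowers norms have been used before to bound entangled strategies for
nonlocal games \cite{bannink}.

\subsection{Organization}

Section~\ref{sec:pre} collects the background, and Section~\ref{sec:model} defines the
two tasks. The results are stated in Section~\ref{sec:main}. We prove achievability in
Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.
Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $h_2$ for the binary entropy. Averages
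$\E$ over finite sets are uniform. The field $\F_q$ has characteristic $p$, and
$\omega=e^{2\pi i/p}$. The letter $G$ always denotes a space $\F_q^M$. For $\xi,y\in G$
let $\chi(\xi,y)=\omega^{\mathrm{tr}(\xi\cdot y)}$, where $\mathrm{tr}$ is the trace to
$\F_p$. A scalar- or matrix-valued function $f$ on $G$ has Fourier coefficients
$\hat f(y)=\E_\xi f(\xi)\overline{\chi(\xi,y)}$. A set used as a subscript denotes the
corresponding tuple, composite system or marginal.

\subsection{Linear codes and self-dual coordinates}

Throughout, $\cC\subset\F_q^n$ is a linear $[n,k]$ MDS code with parity-check matrix
$\bH$, and
\[
1\le r:=n-k\le k .
\]
The dual $\cC^\perp$ is an $[n,r]$ MDS code. We denote by $\cC_G,\cC_G^\perp\subset G^n$
the codes obtained by stacking $M$ codewords. Any $k$ symbols of a uniform word of $\cC_G$
are independent and uniform. The coordinatewise product is written $\star$; for two codes
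it denotes the span of all products.

\begin{defi}\label{def:sd}
A coordinate $s$ is \emph{self-dual} if there are an automorphism $\tau$ of $\F_q$ and a
vector $v\in\F_q^n$ with
\begin{equation}\label{eq:sd}
v_s\ne0,\qquad v\star\tau(\cC^\perp)\subseteq\cC .
\end{equation}
The set of self-dual coordinates is $\cI=\cI(\cC)$. We call $\cC$ \emph{obstructed} if
$\cI\ne[n]$ and $|\cI|\le 3r-2$.
\end{defi}

The inclusion in \eqref{eq:sd} says that $v$ is orthogonal to
$\cC^\perp\star\tau(\cC^\perp)$, so $\cI$ is found by linear algebra. These vectors $v$
form a twisted version of the puncture code of Rains \cite{rains}. Weakly self-dual codes
($\cC^\perp\subseteq\cC$), their Hermitian analogues and GRS codes all have $\cI=[n]$. So
does every code with $r=1$, hence obstructed codes have $r\ge2$. If $k<2n/3$, then
$3r-2\ge n-1$, so every code with $\cI\neq[n]$ is obstructed.

\begin{lemm}\label{le:rank}
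Let $\beta_1,\dots,\beta_n$ be $\F_p$-bilinear forms on $G$, and let
$\beta(\xi,\xi')=\sum_s\beta_s(\xi_s,\xi'_s)$ on $\cC_G^\perp$. If $u\notin\cI$, then
$\rk\beta_u\le L\rk\beta$, where $L$ depends only on $\cC$.
\end{lemm}

\begin{proof}
The ring $\F_q\otimes_{\F_p}\F_q$ is isomorphic to $\prod_\tau\F_q$ through
$a\otimes b\mapsto(a\tau(b))_\tau$. The sums of vectors $(a_s\otimes b_s)_{s\in[n]}$ with
$a,b\in\cC^\perp$ form a module over this ring. The module is therefore the product of its
components $\cC^\perp\star\tau(\cC^\perp)$. Since $u\notin\cI$, each component contains
the $u$-th unit vector. Hence there are $a^j,b^j\in\cC^\perp$, $j\in[L]$, such that
$\sum_j a^j_s\otimes b^j_s$ equals $1\otimes1$ for $s=u$ and $0$ otherwise. For $x,y\in G$
the map $(a,b)\mapsto\beta_s(ax,by)$ is $\F_p$-bilinear, and so
$\beta_u(x,y)=\sum_j\beta(a^jx,b^jy)$. Each summand has rank at most $\rk\beta$.
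\end{proof}

\subsection{Quantum information theory}

All quantum systems are finite-dimensional, and we use standard facts on entropy and
typical subspaces \cite{wilde}. If $\dim\cA=d$, then $|H(\cA|\cR)|\le\log d$, and every
$X\ge0$ on $\cA\otimes\cR$ satisfies
\begin{equation}\label{eq:dom}
X\le d\,\bI_\cA\otimes\Tr_\cA X .
\end{equation}
To a linear map $W=\sum_i|i\rangle\otimes W_i$ from $\cH$ to $\cA\otimes\cE$ we associate
the positive operator $J(W)=\sum_{i,j}|i\rangle\langle j|\otimes W_i^\dagger W_j$ on
$\cA\otimes\cH$. For operators $O$ on $\cA$ and $\psi$ on $\cH$,
\begin{equation}\label{eq:choi}
\Tr[O\,W\psi W^\dagger]=\Tr[(O^\top\otimes\psi)J(W)],\qquad
\Tr_\cA J(W)=W^\dagger W,\qquad
\|J(W)\|=\|\Tr_\cA WW^\dagger\| .
\end{equation}
A \emph{sub-POVM} is a family of positive operators whose sum is at most $\bI$.

\subsection{Uniformity norms}

A function $f:G\to\mathbb C$ is \emph{bounded} if $|f|\le1$. Let
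$\partial_hf(x)=f(x+h)\overline{f(x)}$, and write $\partial_h$ for the iterated derivative
when $h\in G^j$. The Gowers norms are given by
$\|f\|_{U^\ell}^{2^\ell}=\E_{x\in G,h\in G^\ell}\partial_hf(x)$. We use the following
standard facts for bounded $f$ \cite{tao}.
\begin{itemize}
\item[(U1)] $\|f\|_{U^{j+i}}^{2^{j+i}}=\E_{h\in G^j}\|\partial_hf\|_{U^i}^{2^i}$, and
$\|\hat f\|_\infty\le\|f\|_{U^2}\le\|\hat f\|_\infty^{1/2}$.
\item[(U2)] If $b_1,\dots,b_\ell$ are bounded functions on $G^\ell$ and $b_i$ does not
depend on $h_i$, then $|\E_hf(x+h_1+\dots+h_\ell)\prod_ib_i(h)|\le\|f\|_{U^\ell}$ for
every $x$.
\end{itemize}
A \emph{quadratic phase} is a function $g=\omega^{\phi}$, where $\phi$ is a polynomial of
degree at most two over $\F_p$. Its rank is that of the bilinear form
$\phi(x+y)-\phi(x)-\phi(y)+\phi(0)$. The Gauss sum estimate gives
\begin{equation}\label{eq:gauss}
|\E g|\le p^{-\rk g/2},\qquad \sum_y|\hat g(y)|\le p^{\rk g/2}.
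\end{equation}
The one deep result we use is the following consequence of the polynomial Freiman--Ruzsa
theorem.

\begin{prop}[{\cite{ggmt1} for $p=2$, \cite{ggmt2} for odd $p$}]\label{pr:inv}
For every prime $p$ there is a constant $c_p$ with the following property. If $f$ is a
bounded function on a finite-dimensional $\F_p$-vector space and $\|f\|_{U^3}\ge1/K$ with
$K\ge2$, then $|\E fg|\ge K^{-c_p}$ for some quadratic phase $g$.
\end{prop}

\section{Notions of QPIR and Syndrome Computation}\label{sec:model}

\subsection{QPIR from a given storage code}

We use the model of \cite{allaix22} without collusion, and we fix the code $\cC$.

\emph{Storage.} The files $X^1,\dots,X^m$ are independent and uniform in
$\F_q^{M\times k}$, where $M$ is chosen by the scheme. File $i$ is encoded row by row with
$\cC$ into $(Y^i_1,\dots,Y^i_n)$, and server $s$ holds $Y_s=(Y_s^i)_{i\in[m]}$.

\emph{Shared resources.} The servers share a state on $\cH_1\otimes\dots\otimes\cH_n$ and
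classical randomness. Both are independent of the files and the queries.

\emph{Query.} To retrieve file $\iota$, the user sends classical queries
$Q=(Q_1,\dots,Q_n)$, independent of the files. The distribution of each $Q_s$ does not
depend on $\iota$.

\emph{Response.} Server $s$ computes a classical value $B_s$ from $Q_s$, $Y_s$ and the
shared randomness. It applies a channel from $\cH_s$ to a system $\cA_s$ of dimension
$d\ge2$ and sends $\cA_s$. The channel is determined by $B_s$, $Q_s$ and the shared
randomness.

\emph{Decoding.} The user measures $\cA=\cA_1\otimes\dots\otimes\cA_n$ to estimate
$X^\iota$. The error probability is maximized over $\iota$, and the rate is
$R=H(X^\iota)/(n\log d)$.

\begin{defi}
A scheme is \emph{$\lambda$-controlled} if each $B_s$ takes at most $d^\lambda$ values.
For $\lambda=\lambda(m)$, let
\[
C_\lambda(\cC)=\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ \sup R ,
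\]
where the supremum is over $\lambda(m)$-controlled schemes with $m$ files and error
probability at most $\epsilon$.
\end{defi}

The dimension-squared schemes of \cite{allaix22}, and in particular the stabilizer schemes
induced from any classical scheme, are $2$-controlled. Taking $B_s=Y_s$ shows that every
scheme is $\lambda$-controlled with $\lambda=mnR/k$. Thus the condition $\lambda=o(m)$
says that the description of a server's channel is much shorter than its stored data.

\subsection{Syndrome computation}

In the second task, $n$ transmitters share an arbitrary state and hold independent uniform
inputs $Y_s\in G$. Each applies a channel that depends arbitrarily on its input and sends
a $d$-dimensional system. The receiver must output $\bH Y\in G^r$, and the rate is
$R=r\log|G|/(n\log d)$. This is an instance of the problem studied in \cite{yao,hu,meng}.
We let $\Csyn(\cC)$ be the limit, as $\epsilon\to0$, of the supremum of rates with error
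probability at most $\epsilon$.

\section{Main Results}\label{sec:main}

Recall that $\cC$ is a linear MDS code with $n/2\le k<n$ and that $r=n-k$.

\begin{theo}[Achievability]\label{th:ach}
If $\cI(\cC)=[n]$, then for every $m$ there are zero-error dimension-squared QPIR schemes
with rates arbitrarily close to $2r/n$. The same rates are achievable for syndrome
computation.
\end{theo}

\begin{theo}[Converse]\label{th:conv}
There is a constant $g(\cC)\ge0$, strictly positive if $\cC$ is obstructed, such that
every $\lambda$-controlled QPIR scheme with $m$ files and error probability at most
$\epsilon\le1/2$ satisfies
\begin{equation}\label{eq:conv}
(1-\epsilon)R\le\frac{2r}{n}-g(\cC)+\frac{2\lambda}{m}+h_2(\epsilon).
\end{equation}
Every syndrome computation scheme satisfies \eqref{eq:conv} without the term $2\lambda/m$.
\end{theo}

The constant $g(\cC)$ does not depend on $m$, $d$, the file size or the amount of
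entanglement. In the two corollaries, $\lambda$ is any function with
$2\le\lambda(m)=o(m)$. The first is immediate from the theorems.

\begin{coro}[Characterization]\label{co:iff}
If $n/2\le k<2n/3$, then
\[
C_\lambda(\cC)=\frac{2r}{n}\iff \Csyn(\cC)=\frac{2r}{n}\iff\cI(\cC)=[n].
\]
\end{coro}

\begin{coro}[Almost all codes]\label{co:rand}
Fix $n/2\le k<n$, and let $\cC$ be a uniformly random linear $[n,k]$ MDS code over $\F_q$.
With probability tending to one as $q\to\infty$, both $C_\lambda(\cC)$ and $\Csyn(\cC)$
are equal to $2r/n$ if $\binom{r+1}{2}<n$, and strictly smaller than $2r/n$ if
$\binom{r+1}{2}\ge n$.
\end{coro}

\begin{proof}
This is the usual count for squares of random codes \cite{cascudo}. Draw the columns
$h_s\in\F_q^r$ of $\bH$ independently and uniformly. The code is MDS with probability
$1-o(1)$, and is then uniform among MDS codes. The matrices $hh^\top$ with $h=e_i$ or
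$h=e_i+e_j$, $i<j$, form a basis of the symmetric matrices. By the Schwartz--Zippel lemma,
with probability $1-o(1)$ any $\min\{n,\binom{r+1}2\}$ of the matrices $h_sh_s^\top$ are
linearly independent.

If $\binom{r+1}2<n$, each $h_sh_s^\top$ is then a combination of the others, so
$\cI=[n]$. Otherwise, we claim that $\cC^\perp\star\tau(\cC^\perp)=\F_q^n$ for every
$\tau$, so that $\cI=\emptyset$. Replacing $\tau$ by its inverse if necessary, we may
assume $\tau(x)=x^e$ with $e\le\sqrt q$. Some $n\times n$ minor of the matrix with columns
$h_s\otimes\tau(h_s)$ is nonzero at the points above, which $\tau$ fixes. Its degree is at
most $n(1+\sqrt q)$, so it vanishes with probability $O(q^{-1/2})$. A union bound over the
at most $\log q$ automorphisms proves the claim.
\end{proof}

\begin{example}
Over $\F_p$ with $p\ge11$, the matrix
\[
\bH=\begin{pmatrix}1&0&0&1&1&1\\0&1&0&1&2&3\\0&0&1&1&3&2\end{pmatrix}
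\]
defines a $[6,3]$ MDS code. For the last three columns, the off-diagonal entries of
$h_sh_s^\top$ are $(1,1,1)$, $(2,3,6)$ and $(3,2,6)$, with determinant $7$. Hence all six
matrices $h_sh_s^\top$ are independent, $\cI=\emptyset$, and $C_2(\cC)<1$. A $[6,3]$
Reed--Solomon code over the same field has $C_2=1$. Both codes have asymptotic classical
capacity $1/2$.
\end{example}

\begin{remark}
The asymptotic bound $2r/n-g(\cC)$ also holds, with no assumption on $B_s$, for families
of schemes in which $d$ and $\dim\cH_s$ stay bounded as $m\to\infty$. Indeed, rounding
the channels to a fixed finite net in diamond norm makes $\lambda$ constant and increases
the error by an arbitrarily small amount.
\end{remark}

\section{Achievability}\label{sec:ach}

The scheme is a variant of the Calderbank--Shor--Steane construction used in
\cite{allaix22,nsum}. The additional step is to combine the relations \eqref{eq:sd} for
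different coordinates.

\begin{lemm}\label{le:box}
Let $\cI=[n]$, and let server $s$ hold $(a_s,b_s)\in G^2$. By receiving a system of
dimension $2n|G|$ from each server, the user can obtain $\bH a$ and $\bH b$ without error.
\end{lemm}

\begin{proof}
Let $(\tau_j,v^j)$ satisfy \eqref{eq:sd} for coordinate $j$. For independent uniform
$\F_q$-linear maps $L_j:G\to G$, put
\[
\varphi_s(\xi)=\sum_{j\in[n]}v^j_s\,L_j\tau_j(\xi).
\]
These maps are additive, and applied coordinatewise they send $\cC_G^\perp$ into $\cC_G$.
As $v^s_s\neq0$, the vector $\varphi_s(\xi)$ is uniform for each $\xi\ne0$. The expected
size of $\ker\varphi_s$ is thus less than $2$, and we may fix the $L_j$ so that every
image $\varphi_s(G)$ has index at most $2n$.

The servers share the state $|\cC_G|^{-1/2}\sum_{c\in\cC_G}|c_1,\dots,c_n\rangle$. Server
$s$ writes $b_s=\varphi_s(b'_s)+e_s$, where $e_s$ is one of at most $2n$ fixed coset
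representatives. It applies $|y\rangle\mapsto\chi(b'_s,y)|y+a_s\rangle$ and sends its
share together with $e_s$. Up to a phase, the joint state of the shares depends only on
the cosets $a+\cC_G$ and $b'+\cC_G^\perp$, and different pairs of cosets give orthogonal
states. The user therefore learns both cosets. The second one and $(e_s)_s$ determine
$b+\cC_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ach}]
For syndrome computation, let $|G|\to\infty$ in Lemma~\ref{le:box}. For QPIR we use the
queries of \cite{tajeddine}. Each encoded file consists of $r$ stripes, each a word of
$\cC_{G^2}$, and there are $k$ parallel rounds. In round $j$ the user draws a fresh
uniform $z\in\F_q^{m\times r}$. For $i\in[r]$, the server in $[k]$ congruent to $i+j$
modulo $k$ receives $z$ with $1$ added in position $(\iota,i)$. All other servers receive
$z$. Each server thus sees a uniform query.

Each server forms the linear combination of its stored symbols given by its query. The
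results form a codeword plus $r$ desired symbols in known positions. The user obtains the
syndrome by Lemma~\ref{le:box}, and hence these symbols. After all rounds it has $k$
symbols of every desired stripe. The rate is $2r\log|G|/(n\log(2n|G|))$, which tends to
$2r/n$. Each server's operation is selected from $|G|^{2k}\le d^2$ possibilities.
\end{proof}

\section{Converse}\label{sec:conv}

The idea is as follows. In a scheme of rate close to $2r/n$, the undesired files almost
completely randomize the channel of each single server, yet the joint answer has low
entropy once the desired file is fixed. From these two properties we construct local
measurements, resembling Bell measurements across two independent shared states, whose
outcomes form a codeword with substantial probability. For an obstructed code no such
measurements exist.

We first prove this impossibility in Sections~\ref{sec:tc} and~\ref{sec:meas}. We then
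deduce an entropy inequality in Section~\ref{sec:ent} and apply it in
Section~\ref{sec:fin}.

\subsection{Averages over the dual code}\label{sec:tc}

For bounded functions $f=(f_1,\dots,f_n)$ on $G$, let
$\Lambda(f)=\E_{\xi\in\cC_G^\perp}\prod_sf_s(\xi_s)$.

\begin{prop}\label{pr:tc}
Let $\cC$ be obstructed and $u\notin\cI$. There is $\gamma>0$, depending only on $\cC$,
such that $|\Lambda(f)|\le2\|\hat f_u\|_\infty^{\gamma}$ for every $G$ and all bounded
$f_1,\dots,f_n$.
\end{prop}

\begin{proof}
For a parameter $K\ge2$, call a number \emph{large} if its modulus is at least
$K^{-O(1)}$, and a rank \emph{low} if it is $O(\log K)$. Implied constants depend only on
$\cC$. It suffices to show that $\|\hat f_u\|_\infty$ is large whenever $\Lambda(f)$ is.

The \emph{dual function} at $s$ is the bounded function
\[
F(x)=\E_{\xi\in\cC_G^\perp:\ \xi_s=x}\ \prod_{j\ne s}f_j(\xi_j).
\]
Substituting $g$ for $f_s$ turns $\Lambda$ into $\E gF$. We say that $f_s$ \emph{can be
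replaced} by $g$ if this value is large. If $\Lambda(f)$ is large, then $f_s$ can be
replaced by $\overline F$, because $\E|F|^2\ge|\Lambda(f)|^2$.

We need the following bound. Suppose that $\ell\ge3$, that
$E_1,\dots,E_\ell\subseteq[n]\setminus\{s\}$ have at most $r-1$ elements each, and that
$f_j$ is a quadratic phase for all $j\neq s$ outside these sets. Then
\begin{equation}\label{eq:gvn}
|\Lambda(f)|\le\|f_s\|_{U^\ell}.
\end{equation}
To see this, use the MDS property to choose $a^i\in\cC^\perp$ that vanishes on $E_i$ and
has $a^i_s=1$. Substitute $\xi+\sum_ia^ih_i$ for $\xi$ and average over $h\in G^\ell$.
A factor with index in $E_i$ does not depend on $h_i$. Every monomial of a quadratic
polynomial omits some $h_i$ as well, since $\ell\ge3$. So (U2) applies for each $\xi$.

For $\cJ\subseteq[n]\setminus\cI$, consider the statement
\begin{quote}
$\mathsf S(\cJ)$: if $\Lambda(f)$ is large and $f_j$ is a quadratic phase for all
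$j\in\cJ$, then these phases have low rank.
\end{quote}
We prove it by downward induction on $\cJ$.

\emph{Step 1: the case $\cJ=[n]\setminus\cI$.} Let $s\in\cI$, with dual function $F$. The
set $\cI\setminus\{s\}$ is covered by three sets of size at most $r-1$. Applying
\eqref{eq:gvn} with $\overline F$ in place of $f_s$ shows that $\|F\|_{U^3}$ is large. By
Proposition~\ref{pr:inv}, $f_s$ can be replaced by a quadratic phase. After doing this for
each $s\in\cI$ in turn, $\prod_sf_s(\xi_s)$ is a quadratic phase on $\cC_G^\perp$ with
large mean. It has low rank by \eqref{eq:gauss}, and Lemma~\ref{le:rank} gives
$\mathsf S(\cJ)$.

\emph{Step 2: degree lowering.} Let $s\notin\cI\cup\cJ$, assume
$\mathsf S(\cJ\cup\{s\})$, and let $f$ satisfy the hypothesis of $\mathsf S(\cJ)$. We
claim that $f_s$ can be replaced by a character. Let $F$ be the dual function at $s$.
Since $r\ge2$, we may apply \eqref{eq:gvn} with sets of size at most one, so
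$\|F\|_{U^n}$ is large. For $h\in G$,
\[
\partial_hF(x)=\E_{\zeta\in\cC_G^\perp:\ \zeta_s=h}\ \
\E_{\xi\in\cC_G^\perp:\ \xi_s=x}\ \prod_{j\ne s}\partial_{\zeta_j}f_j(\xi_j).
\]
Thus every iterated derivative of $F$ is an average of dual functions of bounded tuples
that again have quadratic phases on $\cJ$.

Suppose that $\|F\|_{U^{j+3}}$ is large for some $j\ge0$. By (U1) and
Proposition~\ref{pr:inv}, for a large fraction of $h\in G^j$ there is a quadratic phase
$g_h$ with $\E g_h\partial_hF$ large. Then $g_h$ has large correlation with one of the
dual functions in the average, so it has low rank by $\mathsf S(\cJ\cup\{s\})$. By
\eqref{eq:gauss}, $\partial_hF$ has a large Fourier coefficient. Now (U1) shows that
$\|F\|_{U^{j+2}}$ is large.

Iterating, $\|F\|_{U^2}$ is large, which proves the claim. After replacing $f_s$ by a
character, $\mathsf S(\cJ\cup\{s\})$ yields $\mathsf S(\cJ)$. This completes the
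induction. The claim for $\cJ=\emptyset$ also shows that
\begin{equation}\label{eq:char}
\text{if $\Lambda(f)$ is large and $s\notin\cI$, then $f_s$ can be replaced by a character.}
\end{equation}

\emph{Step 3: returning to $f_u$.} Let $f$ be any bounded tuple with $\Lambda(f)$ large,
and let $F$ be its dual function at some $s\in\cI$. In an auxiliary copy of the tuple,
replace $f_s$ by $\overline F$, and then use \eqref{eq:char} to replace all functions
outside $\cI$ by characters. By \eqref{eq:gvn}, $\|F\|_{U^3}$ is large. Hence, in the
original tuple, $f_s$ can be replaced by a quadratic phase.

Together with \eqref{eq:char}, this lets us replace every function except $f_u$ by a
quadratic phase, one at a time. Let $g(\xi)$ be the product of these phases. Since $f_u$
could also be replaced by a character, $g$ has low rank on $\cC_G^\perp$. Choose
$a\in\cC^\perp$ with $a_u=1$, and write $\xi=\xi^0+ax$ with $\xi^0_u=0$. For some $\xi^0$
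the average $\E_xf_u(x)g(\xi^0+ax)$ is large. The phase $x\mapsto g(\xi^0+ax)$ has low
rank, so \eqref{eq:gauss} shows that $\|\hat f_u\|_\infty$ is large.
\end{proof}

\subsection{Local measurements with codeword outcomes}\label{sec:meas}

In this subsection, $\cC$, $u$ and $\gamma$ are as in Proposition~\ref{pr:tc}.

\begin{lemm}\label{le:op}
For each $s$, let $F_s$ be a function on $G$ whose values are square matrices of some
fixed size and of operator norm at most one. Then
\[
\Big\|\E_{\xi\in\cC_G^\perp}\bigotimes_sF_s(\xi_s)\Big\|\le\max_y\|\hat F_u(y)\|^\gamma .
\]
\end{lemm}

\begin{proof}
Let $T$ be the matrix on the left, $D$ its size, and $\mu=\max_y\|\hat F_u(y)\|$. For
$x\in G^{2\ell}$, let $f_s(x)$ be the normalized trace of
$F_s(x_1)F_s(x_2)^\dagger\cdots F_s(x_{2\ell-1})F_s(x_{2\ell})^\dagger$. These functions
are bounded, and $\Tr(TT^\dagger)^\ell=D\Lambda(f)$. Each Fourier coefficient of $f_u$ is
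the normalized trace of a product of $2\ell$ matrices of norm at most $\mu$. By
Proposition~\ref{pr:tc}, $\|T\|^{2\ell}\le2D\mu^{2\ell\gamma}$. Take roots and let
$\ell\to\infty$.
\end{proof}

\begin{prop}\label{pr:meas}
Let $\{M_{s,y}\}_{y\in G}$ be sub-POVMs on $\cA_s\otimes\cH_s$, and suppose that
$\Tr_{\cA_u}M_{u,y}\le\kappa\bI$ for all $y$. Let
$\bM=\sum_{c\in\cC_G}\bigotimes_sM_{s,c_s}$. Then, for all states $\sigma$ on
$\bigotimes_s\cA_s$ and $\psi$ on $\bigotimes_s\cH_s$,
\[
\Tr[(\sigma\otimes\psi)\bM]\le\kappa^{\gamma/2}.
\]
\end{prop}

\begin{proof}
The operator $V_s(\xi)=\sum_y\chi(\xi,y)M_{s,y}$ has norm at most one, by Naimark
dilation. Orthogonality of characters gives
$\bM=\E_{\xi\in\cC_G^\perp}\bigotimes_sV_s(\xi_s)$.

To remove the dependence on $\dim\cH_u$, take $N$ copies of every $\cA_s$ but only one
copy of $\cH_s$. A superscript $(i)$ indicates that an operator acts on the $i$-th copy
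and on the common $\cH$ systems. Define $F_s$ on $G^N$ by
$F_s(x_1,\dots,x_N)=V_s^{(1)}(x_1)\cdots V_s^{(N)}(x_N)$. The Fourier coefficients of
$F_u$ are the products $X=M^{(1)}_{u,y_1}\cdots M^{(N)}_{u,y_N}$. In $\Tr XX^\dagger$,
trace out the copies of $\cA_u$ in the order $N,\dots,1$, each time using
$\Tr_{\cA_u}M_{u,y}^2\le\kappa\bI$. This gives $\|X\|^2\le\kappa^N\dim\cH_u$, and
Lemma~\ref{le:op} implies
\[
\|\bM^{(1)}\cdots\bM^{(N)}\|\le(\kappa^N\dim\cH_u)^{\gamma/2}.
\]
On the other hand, $Z=\Tr_\cA[(\sigma\otimes\bI)\bM]$ is positive, and
\[
\Tr[(\sigma^{\otimes N}\otimes\psi)\bM^{(1)}\cdots\bM^{(N)}]
=\Tr\psi Z^N\ge(\Tr\psi Z)^N .
\]
Take $N$-th roots and let $N\to\infty$.
\end{proof}

\subsection{An entropy inequality}\label{sec:ent}

A \emph{coded system} consists of a space $G$, a pure state $\psi$ on
$\bigotimes_s\cH_s$, and channels $\cN_{s,y}$ from $\cH_s$ to $\cA_s$ for $s\in[n]$ and
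$y\in G$, where $\dim\cA_s=d\ge2$. With $\cR_s=\bigotimes_{j\ne s}\cH_j$, put
\[
\rho=\E_{c\in\cC_G}\Big(\bigotimes_s\cN_{s,c_s}\Big)(\psi),\qquad
\rho_{s,y}=(\cN_{s,y}\otimes\mathrm{id}_{\cR_s})(\psi),\qquad
\rho_s=\E_y\rho_{s,y}.
\]
The quantity $D_s=\log d-H(\cA_s|\cR_s)_{\rho_s}\ge0$ measures how far the average channel
of server $s$ is from being completely depolarizing. The \emph{defect} of the system is
\[
\Delta=H(\rho)-(n-2r)\log d+2\sum_sD_s .
\]
The symbols on a $k$-set $\cS$ are independent, so the chain rule and data processing give
$H(\rho_\cS)\ge k\log d-\sum_{s\in\cS}D_s$. Since $H(\rho)\ge H(\rho_\cS)-r\log d$, we
obtain, for every MDS code,
\begin{equation}\label{eq:basic}
\Delta\ge\sum_sD_s\ge0,\qquad H(\rho)\le(n-2r)\log d+\Delta .
\end{equation}
For a weakly self-dual code, Pauli channels acting on the state used in
Lemma~\ref{le:box} give $\Delta=0$.

\begin{theo}\label{th:ent}
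If $\cC$ is obstructed, there is $\eta_0>0$, depending only on $\cC$, such that every
coded system satisfies $\Delta\ge\eta_0\log d$.
\end{theo}

We first adjust the size of the alphabet. The argument follows the proof of the
convex-split lemma \cite{anshu}.

\begin{lemm}\label{le:alph}
For every coded system with defect $\Delta$, there is one with the same $d$, with defect
at most $\Delta+2n$, and with an alphabet $G'$ satisfying $d^2\le|G'|<qd^2$.
\end{lemm}

\begin{proof}
Draw independently a uniform linear map $L:G'\to G$ and a uniform $z\in\cC_G$, and let
$\cN'_{s,y}=\cN_{s,z_s+Ly}$. The new joint state $\rho'$ has mean $\rho$, so
$\E H(\rho')\le H(\rho)$.

Let $\pi=(\bI/d)\otimes\psi_{\cR_s}$, so that $\rho_{s,y}\le d^2\pi$ by \eqref{eq:dom}.
Given $z_s$, the point $z_s+Ly$ is uniform for $y\neq0$. Hence
$\E[\rho'_s\mid z_s]\le\pi+\rho_s$. By symmetry among the points of $G'$, and by operator
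concavity and monotonicity of the logarithm,
\[
-\E H(\rho'_s)=\E\Tr\rho_{s,z_s}\log\rho'_s\le\Tr\rho_s\log(\pi+\rho_s)\le1-H(\rho_s).
\]
The last step is nonnegativity of the relative entropy of $\rho_s$ with respect to
$(\pi+\rho_s)/2$. So $\E D'_s\le D_s+1$, and some choice of $(L,z)$ has the required
defect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ent}]
Let $u$ and $\gamma$ be as in Proposition~\ref{pr:tc}, and suppose that
$\Delta<\eta\log d$ with $\eta>0$. We show that
\[
\eta\ge\eta_0:=\frac{\gamma}{2r(6k+9)} .
\]
Both $\Delta$ and $\log d$ are additive under tensor powers. By taking a power and
applying Lemma~\ref{le:alph}, we may assume that $\Delta<\eta\log d$ and
$d^2\le|G|\le d^{2+\eta}$.

We now pass to the $N$-th tensor power of this system, keeping the same symbols for it.
All terms $o(1)$ refer to $N\to\infty$. With $K=d^\eta$, we have $K\to\infty$ and
$d^2\le|G|\le Kd^2$.

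\emph{Step 1: truncating the channels.} Let $W_{s,y}:\cH_s\to\cA_s\otimes\cE_s$ be
Stinespring isometries of the channels, chosen as tensor products over the $N$ copies. Let
\[
\bW_s=|G|^{-1/2}\sum_y|y\rangle\otimes W_{s,y},\qquad
\nu_s=\Tr_{\cA_s}\bW_s\psi_s\bW_s^\dagger ,
\]
where $\psi_s$ is the marginal of $\psi$ on $\cH_s$. By purity,
$H(\nu_s)=H(\rho_s)=H(\psi_s)+\log d-D_s$. Let $\Pi^{\rm in}_s$ and $\Pi^{\rm out}_s$ be
typical projectors of the tensor powers $\psi_s$ and $\nu_s$, and define $W'_{s,y}$ by
\[
\bW'_s=\Pi^{\rm out}_s\bW_s\Pi^{\rm in}_s=|G|^{-1/2}\sum_y|y\rangle\otimes W'_{s,y}.
\]
Then $\|\bW'_s\|\le1$ and $\|(\bW'_s-\bW_s)|\psi\rangle\|=o(1)$. Typicality gives
$\Pi^{\rm in}_s\le2^{H(\psi_s)+o(N)}\psi_s$ and
$\|\Pi^{\rm out}_s\nu_s\Pi^{\rm out}_s\|\le2^{-H(\nu_s)+o(N)}$. By \eqref{eq:choi} and
\eqref{eq:basic}, for large $N$,
\begin{equation}\label{eq:avg}
\Big\|\E_yJ(W'_{s,y})\Big\|=\|J(\bW'_s)\|\le2^{D_s+o(N)}/d\le K/d .
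\end{equation}
Put $P_{s,y}=J(W_{s,y})/d$ and $P'_{s,y}=J(W'_{s,y})/d$. From \eqref{eq:dom},
\eqref{eq:choi} and \eqref{eq:avg},
\begin{equation}\label{eq:P}
P_{s,y}\le\bI,\qquad\Tr_{\cA_s}P_{s,y}=\bI/d,\qquad\sum_yP'_{s,y}\le K^2\bI .
\end{equation}
Proposition~\ref{pr:meas} requires a family at server $u$ with both a small partial trace
and a bounded sum. Neither $P_u$ nor $P'_u$ need have both properties. We construct such a
family from the other servers in Step~3.

\emph{Step 2: a state on the answer systems.} Choose an $r$-set $\cT$ containing $u$, and
let $\cS=[n]\setminus\cT$. Choose $a\in\cS$ and $b\in\cT\setminus\{u\}$, which is possible
because $r\ge2$. Let $\cS'=(\cS\setminus\{a\})\cup\{b\}$ and $\cT'=[n]\setminus\cS'$.

Consider the unit vector
\[
\Psi=|\cC_G|^{-1/2}\sum_{c\in\cC_G}|c\rangle\otimes\bigotimes_sW_{s,c_s}|\psi\rangle ,
\]
whose marginal on $\cA$ is $\rho$. For a $k$-set $U$, let $\Psi^U$ be obtained by using
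$W'$ instead of $W$ on $U$. The symbols on $U$ are independent and the maps outside $U$
are isometries, so
\begin{equation}\label{eq:close}
\|\Psi^U-\Psi\|=\Big\|\Big(\bigotimes_{s\in U}\bW'_s-\bigotimes_{s\in U}\bW_s\Big)
|\psi\rangle\Big\|=o(1).
\end{equation}

By \eqref{eq:basic}, a typical projector $\Pi$ of $\rho$ has rank at most $Kd^{n-2r}$ and
satisfies $\|\Pi\Psi-\Psi\|=o(1)$. Let $\Gamma$ be the projector on $\cA_{\cS'}$ onto the
eigenspaces of $\Tr_{\cA_{\cT'}}\Pi$ with eigenvalue at most $K^{k+2}d^{-r}$. Then
$\bI-\Gamma$ has rank at most $d^k/K^{k+1}$. By \eqref{eq:choi} and \eqref{eq:avg}, the
marginal of $\Psi^{\cS'}$ on $\cA_{\cS'}$ is at most $(K/d)^k\bI$. Thus
$\|(\bI-\Gamma)\Psi^{\cS'}\|^2\le1/K$. Using \eqref{eq:close} for both $\cS'$ and $\cS$,
we conclude that $\|\Pi\Gamma\Psi^\cS\|^2\ge1/2$ for large $N$.

Let $\sigma=d^{2r-n}(\Gamma\Pi\Gamma)^\top$ and $\varrho=\sigma\otimes\psi$. Since
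$|\cC_G|\ge d^{2k}$, identity \eqref{eq:choi} turns the last inequality into
\begin{equation}\label{eq:half}
\sum_{c\in\cC_G}\Tr\Big[\varrho\,\bigotimes_{s\in\cS}P'_{s,c_s}\otimes
\bigotimes_{t\in\cT}P_{t,c_t}\Big]\ge\frac12 .
\end{equation}
The positive operator $\sigma$ satisfies
\begin{equation}\label{eq:sigma}
\Tr\sigma\le K,\qquad\sigma_{\cS'}\le K^{k+2}\bI/d^k,\qquad
\sigma_s\le K^{k+3}\bI/d\quad(s\in[n]).
\end{equation}
The first two bounds hold by construction, and they imply the third for $s\in\cS'$. For
$s\in\cT'$, write $\Gamma\Pi\Gamma=\sum_i|v_i\rangle\langle v_i|$ with $\rk\Pi$ terms. The
marginal of each $v_i$ on $\cA_{\cS'}$ has norm at most $K^{k+2}d^{-r}$. By the Schmidt
decomposition, so does its marginal on $\cA_{\cT'}$. Summing over $i$ gives
$\sigma_{\cT'}\le K^{k+3}\bI/d^r$, as needed.

\emph{Step 3: the measurement at server $u$.} Define positive operators on
$\cA_u\otimes\cH_u$ by
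\[
\Omega_y=\sum_{c\in\cC_G:\ c_u=y}\Tr_{\neq u}\Big[\varrho\,
\bigotimes_{s\in\cS}P'_{s,c_s}\otimes\bigotimes_{t\in\cT\setminus\{u\}}P_{t,c_t}\Big],
\]
where $\Tr_{\ne u}$ traces out both systems of every other server. A codeword is
determined by $c_\cS$. Bounding each $P_{t,c_t}$ by $\bI$ and using \eqref{eq:P} and
\eqref{eq:sigma}, we get
\begin{equation}\label{eq:om1}
\sum_y\Omega_y\le K^{2k}\sigma_u\otimes\psi_u\le K^{3k+3}d^{-1}\,\bI\otimes\psi_u .
\end{equation}
We also claim that, for each $y$,
\begin{equation}\label{eq:om2}
\Tr_{\cA_u}\Omega_y\le K^{3k+2}d^{-2}\,\psi_u .
\end{equation}
Indeed, bound $P'_{a,c_a}$ by $K^2\bI$, and bound $P_{t,c_t}$ by $\bI$ for
$t\in\cT\setminus\{u,b\}$. The remaining operators act only on the servers in $\cS'$, so
we may replace $\sigma$ by $K^{k+2}\bI/d^k$ on $\cA_{\cS'}$. The factor of server $b$ then
becomes $d^{-1}\Tr_{\cA_b}P_{b,c_b}=d^{-2}\bI$, whatever the value of $c_b$. Finally, the
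codewords with $c_u=y$ are parametrized freely by their symbols on $\cS\setminus\{a\}$.
Summing over these costs a factor of at most $K^{2(k-1)}$, which proves \eqref{eq:om2}.

In the manner of the pretty good measurement \cite{barnum}, put
\[
M_{u,y}=dK^{-3k-3}\,\psi_u^{-1/2}\Omega_y\psi_u^{-1/2},
\]
with inverses taken on the support of $\psi_u$. By \eqref{eq:om1} and \eqref{eq:om2},
this is a sub-POVM with $\Tr_{\cA_u}M_{u,y}\le\bI/d$. Inequality \eqref{eq:half} reads
$\sum_y\Tr\Omega_yP_{u,y}\ge1/2$, so the Cauchy--Schwarz inequality for the
Hilbert--Schmidt norm gives
\[
\frac14\le\sum_y\big\|\psi_u^{-1/4}\Omega_y\psi_u^{-1/4}\big\|_2^2\ \cdot\
\sum_y\big\|\psi_u^{1/4}P_{u,y}\psi_u^{1/4}\big\|_2^2 .
\]
Each term of the second sum is at most $\Tr[(\bI\otimes\psi_u)P_{u,y}]=1/d$, so that sum
is at most $Kd$. It follows that $\sum_y\Tr\Omega_yM_{u,y}\ge1/(4K^{3k+4})$. Equivalently,
\begin{equation}\label{eq:Z}
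\Tr\varrho Z\ge\frac1{4K^{3k+4}},\qquad
Z:=\sum_{c\in\cC_G}\bigotimes_{s\in\cS}P'_{s,c_s}\otimes M_{u,c_u}\otimes
\bigotimes_{t\in\cT\setminus\{u\}}P_{t,c_t}\le K^{2k}\bI .
\end{equation}

\emph{Step 4: the measurements at the other servers.} Let $K_1=K^{6k+9}$. For
$t\in\cT\setminus\{u\}$, let $E_t$ project onto the eigenspaces of $\sum_yP_{t,y}$ with
eigenvalue at most $K_1$, and let $E=\bigotimes_tE_t$. By Markov's inequality,
\eqref{eq:P} and \eqref{eq:sigma},
\[
\Tr\varrho(\bI-E_t)\le K^{k+3}|G|d^{-2}/K_1\le K^{k+4}/K_1 .
\]
Therefore $\|Z\|\Tr\varrho(\bI-E)\le rK^{-3k-5}$. By the triangle inequality,
\[
(\Tr\varrho Z)^{1/2}\le(\Tr\varrho EZE)^{1/2}+\big(\|Z\|\Tr\varrho(\bI-E)\big)^{1/2}.
\]
With \eqref{eq:Z}, this gives $\Tr\varrho EZE\ge1/(16K^{3k+4})$ once $K\ge16r$.

Now take the sub-POVMs $M_{s,y}=P'_{s,y}/K^2$ for $s\in\cS$ and
$M_{t,y}=E_tP_{t,y}E_t/K_1$ for $t\in\cT\setminus\{u\}$. Applying
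Proposition~\ref{pr:meas} to $\sigma/\Tr\sigma$ and $\psi$, with $\kappa=1/d$, we obtain
\[
\frac{1}{16K^{5k+4}K_1^{r-1}}\le Kd^{-\gamma/2}.
\]
For large $N$ this implies $d^{\gamma/2}\le K_1^r=d^{\eta r(6k+9)}$, that is,
$\eta\ge\eta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}\label{sec:fin}

Let $\eta_0$ be as in Theorem~\ref{th:ent} if $\cC$ is obstructed, and let $\eta_0=0$
otherwise. By \eqref{eq:basic}, $\Delta\ge\eta_0\log d$ in both cases. Put
$g(\cC)=\eta_0/(n(2n+1))$. We may assume that the shared state is pure, by giving a
purifying system to server $1$, which discards it. One lemma covers both tasks.

\begin{lemm}\label{le:red}
Let $X$ be a classical message and let $B_s=b_s(X,c_s)$, where the $b_s$ are functions and
$c$ is uniform in $\cC_G$ and independent of $X$. Suppose that server $s$ applies a channel
determined by $B_s$ alone, and that $I(B_\cS;X)\le\delta$ for every $k$-set $\cS$. Then
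\[
I(\cA;X)\le(2r-ng(\cC))\log d+2\delta .
\]
\end{lemm}

\begin{proof}
Each value of $X$ defines a coded system, and below we average over $X$. Write
$I(\cA;X)=2r\log d-\alpha$. Since $H(\cA)\le n\log d$,
\begin{equation}\label{eq:r1}
\E H(\rho)=H(\cA|X)\le(n-2r)\log d+\alpha .
\end{equation}
Fix a server $t$ and a $k$-set $\cS$ not containing it. Discarding the other $r-1$ answers
loses at most $2(r-1)\log d$ bits of mutual information. Moreover, $\cA_\cS$ can be
produced from $B_\cS$ and $\cR_t$. Hence
\begin{align*}
2\log d-\alpha&\le I(\cA_\cS\cA_t;X)\le I(B_\cS\cR_t\cA_t;X)\\
&\le\delta+I(\cR_t\cA_t;XB_\cS)\le\delta+I(\cR_t\cA_t;B_t)
\le2\delta+I(\cR_t\cA_t;B_t|X).
\end{align*}
The last two steps use that the state of $\cR_t\cA_t$ depends on the classical variables
only through $B_t$, and that $I(B_t;X)\le\delta$. Since $\cR_t$ is independent of the
classical variables,
\[
I(\cR_t\cA_t;B_t|X)=H(\cA_t|\cR_tX)-H(\cA_t|\cR_tB_tX)\le2\log d-\E D_t .
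\]
Thus $\E D_t\le\alpha+2\delta$ for every $t$. Together with \eqref{eq:r1}, this gives
$\eta_0\log d\le\E\Delta\le(2n+1)\alpha+4n\delta$, and so
$\alpha\ge ng(\cC)\log d-2\delta$.
\end{proof}

For syndrome computation, take $X=\bH Y$ and $B_s=Y_s$. The input $Y$ is a fixed coset
representative determined by $X$, plus an independent uniform codeword. Any $k$ inputs are
independent of $X$, so Lemma~\ref{le:red} applies with $\delta=0$. Fano's inequality gives
the stated bound.

For QPIR, let $Z$ consist of all queries and the shared randomness. The quantity
$\delta_{s,i}=I(B_s;Y_s^i|Z)$ depends on the queries only through the distribution of
$Q_s$. By privacy, it is the same for every requested index. As the files are independent,
\[
\sum_{i\in[m]}\delta_{s,i}\le H(B_s|Z)\le\lambda\log d .
\]
This is the only use of the assumption that the scheme is $\lambda$-controlled. Choose
$\iota$ with $\sum_s\delta_{s,\iota}\le n\lambda(\log d)/m$, let the user request file
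$\iota$, and condition on $Z=z$.

We apply Lemma~\ref{le:red} with $X=X^\iota$ and with $c$ the encoding of all other files.
For a $k$-set $\cS$, the pairs $(B_s,Y_s^\iota)$, $s\in\cS$, are independent, and
$Y^\iota_\cS$ is in bijection with $X^\iota$. We may therefore take
$\delta=\sum_{s\in[n]}I(B_s;Y_s^\iota|Z=z)$. Averaging over $z$ and using Fano's
inequality,
\[
(1-\epsilon)H(X^\iota)-h_2(\epsilon)\le I(\cA;X^\iota|Z)
\le\Big(2r-ng(\cC)+\frac{2n\lambda}{m}\Big)\log d .
\]
Dividing by $n\log d\ge1$ proves \eqref{eq:conv}.\hfill$\square$

\section{Conclusion}\label{sec:end}

For linear MDS codes of rate in $[1/2,2/3)$, dimension-squared QPIR doubles the asymptotic
classical capacity exactly when all coordinates are self-dual. At higher rates the same
criterion holds for almost all codes over large fields. For the codes that fail it, neither
nonlinear classical answers nor non-stabilizer states and operations restore the factor of
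two within this class. For syndrome computation the conclusion holds for all schemes of
Section~\ref{sec:model}.

Three questions remain. First, our QPIR converse does not cover schemes in which the
description of a server's channel is comparable in length to its whole storage.
Theorem~\ref{th:ent} has no such restriction, so it would suffice to bound $D_t$ for these
schemes. Second, for $k\ge2n/3$ we have not decided the codes with $3r-1\le|\cI|<n$. This
would follow from Proposition~\ref{pr:tc} without the bound on $|\cI|$. Third, the gap
$g(\cC)$ comes from repeated use of Proposition~\ref{pr:inv} and is very small. We do not
know the exact capacity of any obstructed code.

\end{document}
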